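\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Irreversible Langevin samplers and the limits of acceleration]
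{Irreversible Langevin samplers and the limits of acceleration: a Dirichlet-type bound on the rate function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos showed that an irreversible drift of strength $\delta$ raises the
Donsker--Varadhan rate function of a Langevin sampler by a term proportional to $\delta^2$.
We ask how large this gain can be made for all observables at once. On a compact manifold of
dimension $d$, we prove that for every drift that preserves the target and has mean speed at
most $\delta$, some $1$-Lipschitz observable has rate at most $A\delta^2\eps^{2d}$ for an error of
size $\eps$. Here $\eps$ is small, $\delta\ge\eps^{-(2d+1)}$, and $A$ depends only on the manifold
and the potential. On the flat torus, for every smooth potential, one explicit drift attains this
order. For observables with $s$ bounded derivatives and for sufficiently strong drifts, the optimal
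order on the torus is $\delta^2\eps^{\max\{2,2d/s\}}$, so that $d$ derivatives are necessary and
sufficient for a gain quadratic in $\eps$. For constant drifts the exponent $2d$ comes from
Dirichlet's approximation theorem. To reach arbitrary drifts we show that a large rate function
forces a quantitative weak Harnack inequality.
\end{abstract}

\maketitle

\textbf{AMS}: 60F10, 60J60, 65C05, 37C40, 35B45

\section{Introduction}

Let $\pi(dx)\propto e^{-2U(x)}dx$ be a Gibbs measure on a $d$-dimensional space $E$. The mean
$\bar f=\int f\,d\pi$ of an observable is commonly estimated by the time average
$f_t=t^{-1}\int_0^tf(X_s)\,ds$ along a solution of
\begin{equation}\label{e:sde}
dX_t=\left[-\nabla U(X_t)+C(X_t)\right]dt+dW_t,\qquad \dv(Ce^{-2U})=0 .
\end{equation}
Every such drift $C$ leaves $\pi$ invariant, and the process is reversible only when $C=0$.

Rey-Bellet and Spiliopoulos \cite{RS} compared these samplers through the large deviations rate
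function $I_C$ of the empirical measure. For measures $\mu$ with a smooth positive density they
proved that
\begin{equation}\label{e:RS}
I_{\delta C_0}(\mu)=I_0(\mu)+\delta^2K(\mu),\qquad K(\mu)\ge0,
\end{equation}
and they deduced that the rate function of an observable can only increase. They also pointed out
that a stronger drift is more expensive to simulate, and they raised the problem of choosing the
best one, with the asymptotic variance as the criterion.

We study this problem for the rate function itself. Formula \eqref{e:RS} concerns one measure at a
time, whereas a sampler makes an error of size $\eps$ through whichever measure is cheapest.
Moreover, one run is normally used for many observables. This leads to the quantity
\[
\cR_1(C,\eps)=\inf\left\{I_C(\mu):\ |\mu(f)-\bar f|\ge\eps\text{ for some $1$-Lipschitz }f\right\},
\]
the exponential rate that the sampler guarantees for $\PP\{|f_t-\bar f|\ge\eps\}$ over all such $f$.
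For a drift of size $\delta\ge1$, the Cauchy--Schwarz inequality bounds it by a multiple of
$\delta^2\eps^2$. This order is attained by the constant drift on the circle, which is the example
treated in \cite{RS}. The question is what can be attained in higher dimensions.

Much is known about other criteria. The behavior of the asymptotic variance as $\delta\to\infty$
is described in \cite{DLP,HNW,RS2}. First integrals of the flow determine the limit of the
principal eigenvalue \cite{BHN} and decide whether the relaxation time of averages tends to zero
\cite{SW}. Lower bounds for a given observable in terms of the energy of the drift appear in
\cite{DGS} and, in the language of heat transfer, in \cite{SFT}. The effect of the drift on the
mean square Wasserstein error is reviewed in \cite{Wang}, and the choice of a constant
antisymmetric matrix under time discretization is studied in \cite{ZMSZ}. On the large deviations
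side, the decomposition \eqref{e:RS} was extended in \cite{FS} and interpreted through current
fluctuations in \cite{CCT}. Lower bounds on $\cR_1$ are transport--information inequalities in the
sense of \cite{GLWY}. We know of no earlier upper bound, valid for all drifts, in which the
coefficient of $\delta^2$ is of smaller order than $\eps^2$.

Our first result, Theorem \ref{T:upper}, is that on a compact manifold every drift satisfies
\[
\cR_1(C,\eps)\le A\left(\|C\|_{L^1(\pi)}^2\,\eps^{2d}+\eps^{-2d-2}\right)
\]
for small $\eps$. The constant does not depend on $C$. The drift may therefore be chaotic, may
oscillate on arbitrarily fine scales, and may be redesigned for each $\delta$ and $\eps$.

Our second result, Theorem \ref{T:torus}, is that the exponent $2d$ is exact. On the flat torus it is
attained by the drift $\delta e^{2U}\omega$ with $\omega$ badly approximable. For observables with
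$s$ bounded derivatives the exact exponent on the torus is $\max\{2,2d/s\}$, with no logarithmic
correction at $s=d$; see Theorem \ref{T:smooth}.

The closest earlier results come from dynamical systems. Galatolo and Sorrentino \cite{GS} showed
that the invariant measure of a Diophantine circle rotation is H\"older stable in the Wasserstein
distance, with an essentially optimal exponent. Related estimates for Mather measures and linear
flows are in \cite{SZZ,TZZ}. Theorem \ref{T:torus} is a statement of the same kind, and its proof
uses the classical small divisor method. Those works start from quasi-periodic motion. Our main
contribution is the converse bound for an arbitrary flow, where no frequency vector is available.
Its proof uses two familiar ideas. One is the level set method of De Giorgi and Moser
\cite{Moser}. The other, from \cite{BIN,CNS}, is that the reachable sets of a weakly controlled
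incompressible flow grow by the isoperimetric inequality. The new point is that a large value of
$\cR_1(C,\eps)$ speeds up this growth by a factor $1/\eps$.

Section \ref{S:main} contains the statements. In Section \ref{S:harnack} we prove the Harnack
inequality that expresses this faster growth. The upper bounds on the rate are derived from it in
Section \ref{S:upper}, and the torus is treated in Section \ref{S:torus}.

\section{Main results}\label{S:main}

We work under the following assumption.

\medskip
\noindent\textbf{(H)} $E$ is a smooth, compact, connected Riemannian manifold of dimension $d\ge1$
without boundary, and $U\in\cC^\infty(E)$. A vector field $C$ is called \emph{admissible} if it is of
class $\cC^{1+\alpha}$ for some $\alpha\in(0,1)$ and $\dv(Ce^{-2U})=0$.
\medskip

The norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to
the probability measure $\pi$. The letters $A$ and $c$ denote positive constants that may change
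from line to line. They depend only on $E$ and $U$, and on $s$ and $\omega$ where these appear.

The generator of \eqref{e:sde} is $\cL_C=\frac12\Delta+(C-\nabla U)\cdot\nabla$, and we set
\[
\cH_C(\phi)=e^{-\phi}\cL_Ce^{\phi}=\cL_C\phi+\tfrac12|\nabla\phi|^2 .
\]
By \cite{DV1,Gartner}, the empirical measure $t^{-1}\int_0^t\delta_{X_s}ds$ satisfies a large deviations
principle with rate function
\begin{equation}\label{e:DV}
I_C(\mu)=\sup_{\phi\in\cC^2(E)}\left\{-\int\cH_C(\phi)\,d\mu\right\}.
\end{equation}
The decay of $\PP\{|f_t-\bar f|\ge\eps\}$ is thus governed by
\[
J_{f,C}(\eps)=\inf\{I_C(\mu):|\mu(f)-\bar f|\ge\eps\},\qquad\inf\emptyset=\infty .
\]
For an integer $s\ge1$, let $\cB_s$ be the set of $f\in W^{s,\infty}(E)$ with
$\|\nabla^jf\|_\infty\le1$ for $1\le j\le s$, and let
\[
\cR_s(C,\eps)=\inf_{f\in\cB_s}J_{f,C}(\eps).
\]
In terms of the Wasserstein distance $\mathsf W_1(\mu,\pi)=\max_{f\in\cB_1}\{\mu(f)-\bar f\}$, we have
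$\cR_1(C,\eps)=\inf\{I_C(\mu):\mathsf W_1(\mu,\pi)\ge\eps\}$.

\begin{theorem}\label{T:upper}
Assume \textbf{(H)}. There are $A,\eps_0>0$, depending only on $E$ and $U$, such that for every
admissible $C$ and every $0<\eps\le\eps_0$,
\begin{equation}\label{e:main}
\cR_1(C,\eps)\le A\left(\|C\|_1^2\,\eps^{2d}+\eps^{-2d-2}\right).
\end{equation}
If $\delta\ge\max\{1,\|C\|_1\}$, then also
\begin{equation}\label{e:main2}
\cR_1(C,\eps)\le A\left(\delta^2\eps^{2d}+\delta^{1+\frac{2}{2d+1}}\,\eps\right).
\end{equation}
\end{theorem}

By \eqref{e:main2}, the rate is at most of order $\delta^{1+2/(2d+1)}\eps$ until $\delta$ reaches
$\eps^{-(2d+1)}$. In high dimension this is barely more than linear in $\delta$. Beyond that
threshold the bound is $A\delta^2\eps^{2d}$, and the next theorem shows that it can be attained.

A vector $\omega\in\mathbb R^d$ is \emph{badly approximable} if, for some $\gamma>0$,
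\begin{equation}\label{e:bad}
|k\cdot\omega|\ge\gamma|k|^{1-d}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.
\end{equation}
An example is $\omega=(1,2^{1/d},\dots,2^{(d-1)/d})$. Indeed, $k\cdot\omega$ is then a nonzero algebraic
integer, so the product of its $d$ conjugates has modulus at least one, while each of them is $O(|k|)$.

\begin{theorem}\label{T:torus}
Let $E=\TT^d=\mathbb R^d/\mathbb Z^d$ be the flat torus, let $U$ be smooth, and let $\omega$ satisfy
\eqref{e:bad}. Then $C_0=e^{2U}\omega$ is admissible, and for every integer $s\ge1$,
\[
\cR_s(\delta C_0,\eps)\ge c\,\delta^2\eps^{\max\{2,\,2d/s\}}\qquad\text{for all }\delta>0,\ \eps>0 .
\]
\end{theorem}

This drift does not depend on $s$ or $\eps$, and it does not involve the normalizing constant of
$\pi$. For large $\delta$ it is optimal, up to constants, in every smoothness class at once.

\begin{theorem}\label{T:smooth}
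Assume \textbf{(H)}, and let $s\ge1$ be an integer and $2\le q\le\infty$. There is $\eps_s>0$ such
that, for $0<\eps\le\eps_s$ and $\delta\ge\eps^{-(2d+1)/s}$,
\[
\sup\left\{\cR_s(C,\eps):\ C\text{ admissible},\ \|C\|_q\le\delta\right\}
\le A\,\delta^2\eps^{\max\{2,\,2d/s\}} .
\]
If $E$ is the flat torus, the supremum is also at least $c\,\delta^2\eps^{\max\{2,\,2d/s\}}$.
\end{theorem}

We now return to the setting of \eqref{e:RS}, where $C_0$ is fixed and $\delta\to\infty$. If
$\mu=p\,dx$ has a positive density $p\in\cC^{2+\alpha}(E)$, then \cite[Theorem 2.3]{RS} gives
\eqref{e:RS} with
\[
K(\mu)=\frac12\int|\nabla\xi|^2d\mu,\qquad\text{where}\quad\dv\left[p\,(C_0+\nabla\xi)\right]=0 .
\]
Equivalently, $2K(\mu)$ is the least value of $\int|v|^2d\mu$ over the fields $v$ for which the
flow of $C_0+v$ preserves $\mu$. In the preceding theorems the worst observable may depend on
$\delta$ and $\eps$. For a fixed $C_0$, a single generic observable already rules out every exponent
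below $2d/s$.

\begin{theorem}\label{T:fixed}
Assume \textbf{(H)} and let $C_0\ne0$ be admissible.
\begin{enumerate}
\item[(a)] For every $0<\eps\le\eps_0/2$ there is a measure $\mu$ with a positive $\cC^{2+\alpha}$ density
such that $\mathsf W_1(\mu,\pi)\ge\eps$ and $K(\mu)\le A\|C_0\|_1^2\,\eps^{2d}$.
\item[(b)] For each integer $s\ge1$ there is a residual set of $f\in\cC^s(E)$ for which
\[
\liminf_{\eps\to0}\ \limsup_{\delta\to\infty}\ \frac{J_{f,\delta C_0}(\eps)}{\delta^2\eps^{a}}=0
\qquad\text{for every }a<2d/s .
\]
\end{enumerate}
\end{theorem}

Part (a) is a statement about deterministic flows. When perturbations are measured in $L^2(\mu)$,
the invariant measure $\pi$ is never H\"older stable with an exponent larger than $1/d$.

\begin{remark}\label{R:limits}
Some additive term is needed in \eqref{e:main}, because $\cR_1(0,\eps)>0$. We do not claim that this
term, or the threshold on $\delta$ in Theorem \ref{T:smooth}, is optimal. Some restriction on $E$ is
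needed in Theorem \ref{T:torus}. If the Euler characteristic is nonzero, then $C_0$ vanishes at a point
$x_0$. Applying \eqref{e:test} below with $a=0$ to the normalized square of a bump function of width
$\delta^{-1/2}$ at $x_0$ gives $\cR_1(\delta C_0,\eps)=O(\delta)$ for every fixed small $\eps$.
\end{remark}

We end the section with an example that explains the exponent.

\begin{example}
Let $E=\TT^d$, $U=0$, and let $C_0=\omega$ be any constant unit vector. For $k\in\mathbb Z^d$ with
$0<|k|\le1/(8\pi\eps)$, put
\[
p(x)=1+a\cos(2\pi k\cdot x),\qquad a=4\pi|k|\eps\le\tfrac12 .
\]
Under $\mu=p\,dx$, the $1$-Lipschitz observable $\cos(2\pi k\cdot x)/(2\pi|k|)$ has mean $\eps$. The flow
of $\omega+v$ preserves $\mu$ if $pv=-a\cos(2\pi k\cdot x)(k\cdot\omega)k/|k|^2$. Hence
$K(\mu)\le A\eps^2(k\cdot\omega)^2$. For small $\eps$, Dirichlet's theorem supplies such a $k$ with
$|k\cdot\omega|\le A\eps^{d-1}$, and then $K(\mu)\le A\eps^{2d}$. Theorem \ref{T:upper} says that no
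nonlinear flow avoids this loss.
\end{example}

\section{A Harnack inequality from the rate function}\label{S:harnack}

The goal of this section is the following estimate.

\begin{proposition}\label{P:harnack}
Assume \textbf{(H)}. Let $C$ be admissible, let $0<\eps\le\frac12$, and let $R<\infty$ satisfy
\begin{equation}\label{e:hyp}
\cR_1(C,\eps)\ge R\ge\eps^{-4}.
\end{equation}
Then every $\phi\in\cC^2(E)$ with $\cH_C(\phi)\le R$ satisfies
\[
\log\int e^\phi\,d\pi\le\min\phi+A\,\eps\sqrt R .
\]
\end{proposition}

The content of the proposition is the factor $\eps$. To see where it comes from, suppose that two
sublevel sets of $\phi$ have comparable measure although their levels differ by $h$. Then the process
needs a time of order $h/R$ to cross from one to the outside of the other, and the sets have
thickness of order $h/\sqrt R$. A set that is both thick and hard to leave is detected by a Lipschitz
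observable, and this is restricted by \eqref{e:hyp}. We turn this into a proof separately for sets of
small measure and for sets of measure of order one.

\subsection{Preliminaries}

We use the following standard facts.

\smallskip
\noindent\textbf{(F1)} \cite{DV1,DV2,Gartner} The function $I_C$ is convex and nonnegative, and $I_C(\pi)=0$.
For H\"older continuous $V$, put $\lambda_C(V)=\sup_\mu\{\mu(V)-I_C(\mu)\}$. Then there is
$\psi\in\cC^2(E)$ with $\cH_C(\psi)+V=\lambda_C(V)$, and $I_C(\mu)=\sup_V\{\mu(V)-\lambda_C(V)\}$.

\smallskip
\noindent\textbf{(F2)} \cite[Chapter 5]{SC} A ball $B$ of radius $r$ satisfies $\pi(B)\le Ar^d$, and
$\pi(B)\ge cr^d$ if $r\le\diam E$. The balls of radius $r$ centered at a maximal $r$-separated set cover
$E$ with overlap at most $A$. If a Lipschitz function $F$ vanishes on at least half of $B$, in the sense
of $\pi$, then the Poincar\'e inequality gives $\int_BF^2d\pi\le Ar^2\int_B|\nabla F|^2d\pi$.

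\smallskip
\noindent\textbf{(F3)} (Lipschitz truncation.) If $g:E\to[0,b]$ is Lipschitz and $\Lambda>0$, there is a
$\Lambda$-Lipschitz function $g_\Lambda:E\to[0,b]$ with $\pi(g\ne g_\Lambda)\le A\|\nabla g\|_2^2/\Lambda^2$.
Indeed, $|g(x)-g(y)|\le A\dist(x,y)(g^*(x)+g^*(y))$, where $g^*$ is the maximal function of $|\nabla g|$
and $\|g^*\|_2\le A\|\nabla g\|_2$; see \cite[Section 3]{HK}. One extends $g$ from the set
$\{g^*\le\Lambda/(2A)\}$ and truncates to $[0,b]$.

\smallskip
\noindent\textbf{(F4)} (Bernstein's inequality, \cite[Chapter 11]{Boas}.) If $k\in L^1(\mathbb R)$ and its
Fourier transform $\int k(\tau)e^{-iz\tau}d\tau$ vanishes for $|z|>1/t$, then
$\|k'\|_{L^1}\le\|k\|_{L^1}/t$.

\smallskip
We have $\langle g,\cL_0h\rangle=-\frac12\langle\nabla g,\nabla h\rangle$, and $\cL_{-C}$ is the adjoint of
$\cL_C$ in $L^2(\pi)$. Pairing the positive eigenfunctions of $\cL_C+V$ and $\cL_{-C}+V$ shows that
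$\lambda_C(V)=\lambda_{-C}(V)$. Therefore
\begin{equation}\label{e:sym}
I_C=I_{-C}.
\end{equation}
Also, $\int C\cdot\nabla\phi\,d\pi=0$ for every $\phi$. Integrating by parts in \eqref{e:DV} and completing
the square, we get, for a smooth probability density $h$ with respect to $\pi$ and any constant $a$,
\begin{equation}\label{e:test}
I_C(h\pi)\le\int\frac{|\frac12\nabla h-(h-a)C|^2}{2h}\,d\pi\qquad(0/0=0).
\end{equation}

\subsection{First consequences of a large rate}

For the rest of Section \ref{S:harnack} we assume \eqref{e:hyp}. Let $\cS$ be the set of $\phi\in\cC^2(E)$
that satisfy $\cH_C(\phi)\le R$ on $E$ or $\cH_{-C}(\phi)\le R$ on $E$. Put
\[
m=\eps\sqrt R,\qquad M=\max\Big\{m,\ \sup_{\phi\in\cS}\big(\log\pi(e^\phi)-\min\phi\big)\Big\}.
\]
Thus $M\ge m\ge1/\eps\ge2$, and we have to prove that $M\le Am$. By \eqref{e:sym}, the hypothesis and these
definitions are symmetric under $C\mapsto-C$. When proving a statement about $\phi\in\cS$, we may therefore
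assume that $\cH_C(\phi)\le R$.

The number $M$ is finite. Indeed, if $u=e^\phi$, then $g=u-R^{-1}\cL_Cu$ is nonnegative, $\pi(g)=\pi(u)$, and
$u=\int_0^\infty Re^{-Rt}e^{t\cL_C}g\,dt$. The transition density is bounded below for $1\le t\le2$, so
$\min u/\pi(u)$ is bounded below by a positive number depending on $C$ and $R$ but not on $\phi$.

If $\cH_C(\phi)\le R$, then for all $a\in\mathbb R$, $x\in E$ and $t\ge0$,
\begin{align}
\int_{\{\phi<a\}}|\nabla\phi|^2d\pi&\le2R\,\pi(\phi<a),\label{e:energy}\\
\EE_x\,e^{\phi(X_t)-\phi(X_0)}&\le e^{Rt}.\label{e:slow}
\end{align}
For \eqref{e:energy}, multiply $\cH_C(\phi)\le R$ by $\chi(\phi)$, with $\chi\ge0$ smooth and nonincreasing,
and integrate. The term containing $C$ vanishes, and the term containing $\cL_0$ equals
$-\frac12\int\chi'(\phi)|\nabla\phi|^2d\pi\ge0$. Then let $\chi$ increase to $\mathbf 1_{(-\infty,a)}$. The
bound \eqref{e:slow} follows from It\^o's formula.

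The lower bound on $\cR_1$ enters only through the next lemma.

\begin{lemma}\label{L:corrector}
Let $f\ge0$ be $1$-Lipschitz, and let $b=\bar f+\eps$. There is $\theta\in\cC^2(E)$, $\theta\ge0$, with
\begin{equation}\label{e:corr}
\|f-\bar f+\cL_C\theta\|_1\le2\eps,\qquad\|\nabla\theta\|_2\le\frac{\sqrt2\,\eps}{\sqrt R},\qquad
\pi\big(e^{R\theta/b}\big)\le e^M .
\end{equation}
Moreover, for every $t>0$,
\begin{equation}\label{e:FK}
\EE_\pi\exp\left(\frac Rb\int_0^tf(X_\tau)\,d\tau\right)\le e^{Rt+M}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=R/\eps$. Suppose that $\ell=\mu(f)-\bar f\ge\eps$. Applying \eqref{e:hyp} to the measure
$\pi+(\eps/\ell)(\mu-\pi)$ and using convexity, we get $I_C(\mu)\ge\beta\ell$. Hence
$\beta\mu(f)-I_C(\mu)\le\beta b$ for every $\mu$, that is, $\lambda:=\lambda_C(\beta f)/\beta\le b$.
By (F1) there is $\theta$ with $\min\theta=0$ and
\[
\cL_C\theta+\tfrac\beta2|\nabla\theta|^2+f=\lambda .
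\]
Integration gives $\frac\beta2\|\nabla\theta\|_2^2=\lambda-\bar f\le\eps$, and the first two bounds in
\eqref{e:corr} follow. Since $R/b\le\beta$, the function $\psi=R\theta/b$ satisfies
\[
\cH_C(\psi)+\frac Rbf\le\frac Rb\lambda\le R .
\]
In particular $\psi\in\cS$, which gives the third bound. Finally, the process
$\exp\big(\psi(X_t)+\frac Rb\int_0^tf(X_\tau)d\tau-Rt\big)$ is a supermartingale and $\psi\ge0$. This
proves \eqref{e:FK}.
\end{proof}

For $\phi\in\cS$ and $0<w<1$, define the quantile $q_\phi(w)=\inf\{a:\pi(\phi\le a)\ge w\}$. Then
\[
\pi\big(\phi<q_\phi(w)\big)\le w\le\pi\big(\phi\le q_\phi(w)\big),\qquad\lim_{w\to0}q_\phi(w)=\min\phi .
\]
Let $Q=\sup_{\phi\in\cS}\{q_\phi(3/4)-\min\phi\}$. Markov's inequality gives $Q\le M+\log4\le2M$. Time
reversal gives a converse.

\begin{lemma}\label{L:dual}
We have $M\le\max\{m,\,2Q+2\}$.
\end{lemma}

\begin{proof}
Let $\cH_C(\phi)\le R$, $\min\phi=0$ and $u=e^\phi$. Choose a Lipschitz function $g$ with
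$\mathbf 1_{\{\phi\le Q\}}\le g\le\mathbf 1_{\{\phi\le Q+1\}}$, and let $v\in\cC^2(E)$ solve
$v-R^{-1}\cL_{-C}v=g$. By the maximum principle $0<v\le1$, and $\log v\in\cS$. Since
$\pi(v)=\pi(g)\ge\frac34$, we have $\pi(v<\frac12)\le\frac12$. Hence $q_{\log v}(3/4)\ge-\log2$ and
$\min v\ge\frac12e^{-Q}$. Using $u-R^{-1}\cL_Cu\ge0$, we obtain
\[
e^{Q+1}\ge\langle u,g\rangle=\langle u-R^{-1}\cL_Cu,\,v\rangle\ge\tfrac12e^{-Q}\,\pi(u).\qedhere
\]
\end{proof}

\subsection{Sets of small measure}

\begin{lemma}\label{L:small}
For $\phi\in\cS$ and $0<w_0\le\frac14$,
\[
q_\phi(w_0)-\min\phi\le Am+AMw_0^{1/(4d)} .
\]
\end{lemma}

\begin{proof}
Fix $0<w\le\frac18$, and put $a=q_\phi(w)$ and $h=q_\phi(2w)-a$. We claim that
\begin{equation}\label{e:gaps}
h\le A\sqrt R\,w^{1/d},\qquad\text{and}\qquad h\le4+AMw^{1/(4d)}\quad\text{if }w\ge\eps^d .
\end{equation}
The lemma follows by summing over $w=2^{-j}w_0$, $j\ge1$. The terms with $w<\eps^d$ contribute at most
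$A\eps\sqrt R=Am$, and the number of the other terms is at most $A\log(1/\eps)\le Am$.

To prove \eqref{e:gaps}, assume that $h>0$ and let
\[
F=\min\left\{1,\tfrac2h(a+h-\phi)_+\right\},\qquad D=\{\phi\le a+h/2\}.
\]
Then $F=1$ on $D$, $\pi(D)\ge w$ and $\pi(F>0)\le2w$. By \eqref{e:energy}, $\|\nabla F\|_2^2\le16Rw/h^2$.
Cover $E$ as in (F2) by balls of radius $r=c_1h/\sqrt R$. Call a ball $B$ \emph{heavy} if
$\pi(B\cap\{F>0\})>\frac12\pi(B)$, and \emph{light} otherwise. Let $D'$ be the part of $D$ covered by
light balls. Summing the Poincar\'e inequality over these balls gives
\[
\pi(D')\le Ar^2\|\nabla F\|_2^2\le w/4,
\]
once $c_1$ is fixed small enough. In particular, the set $Z$ of centers of heavy balls is not empty.
A heavy ball cannot be all of $E$, so $r\le\diam E$. The bounded overlap then gives
\begin{equation}\label{e:count}
1\le\#Z\le Aw/r^d .
\end{equation}
This proves the first bound in \eqref{e:gaps}.

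Now let $w\ge\eps^d$ and $h\ge4$. Put
\[
\rho=2rw^{-1/(2d)},\qquad f=(\rho-\dist(\cdot,Z))_+ .
\]
This function is $1$-Lipschitz and is at least $\rho/2$ on the heavy balls. By \eqref{e:count},
$\bar f\le A\rho\sqrt w$. Let $\PP'$ be the law of the stationary process conditioned on
$\{\phi(X_0)\le a\}$, so that $\PP'\le w^{-1}\PP_\pi$. For $0\le\tau\le t:=h/(4R)$, we have by \eqref{e:slow}
\[
\PP'(X_\tau\notin D)\le e^{R\tau-h/2}\le e^{-1},\qquad\PP'(X_\tau\in D')\le\tfrac14 .
\]
So $X_\tau$ lies in a heavy ball with probability at least $\frac14$, and $\EE'f(X_\tau)\ge\rho/8$.
Jensen's inequality under $\PP'$, together with \eqref{e:FK}, yields
\[
\frac{h\rho}{32(\bar f+\eps)}\le\frac h4+M+\log\frac1w\le AM .
\]
Here we used $h\le Q\le2M$ and $\log(1/w)\le d\log(1/\eps)\le dM$. Since $\eps/\rho\le Aw^{1/(2d)}m/h$,
\[
h^2\le AM\left(h\sqrt w+m\,w^{1/(2d)}\right)\le AM^2w^{1/(2d)} .
\]
This is the second bound in \eqref{e:gaps}.
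\end{proof}

\subsection{Sets of measure of order one}

The previous argument gains a power of $w$, which is of no use when $w$ is of order one. In that range we
show instead that Lipschitz functions have only a small component that varies slowly in time.

Write $P_\tau=e^{\tau\cL_C}$ for $\tau\ge0$ and $P_\tau=e^{|\tau|\cL_{-C}}$ for $\tau<0$. For the stationary
process indexed by $\mathbb R$ we have $P_\tau f(X_0)=\EE[f(X_\tau)\mid X_0]$ for all $\tau$. Let
\begin{equation}\label{e:time}
t=\kappa\sqrt{Mm}/R,
\end{equation}
where the constant $\kappa\ge1$ will be chosen below. Note that $Rt\ge m\ge1/\eps$. Let $\cK$ be the set of
real functions $k$ with $\|k\|_{L^1(\mathbb R)}\le1$ whose Fourier transform is supported in $[-1/t,1/t]$. Define
\[
\Pi_k=\int_{\mathbb R}k(\tau)P_\tau\,d\tau,\qquad\cN(f)=\sup_{k\in\cK}\|\Pi_k(f-\bar f)\|_1 .
\]
Then $\cN$ is a seminorm, and $\cN(f)\le\|f-\bar f\|_1\le2\|f\|_1$.

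\begin{lemma}\label{L:band}
One can choose $\kappa$, depending only on $E$ and $U$, so that every Lipschitz function $F:E\to[0,1]$
satisfies $\cN(F)^2\le A\eps\|\nabla F\|_2$.
\end{lemma}

\begin{proof}
Let $S$ be the supremum of $\cN(f)^2/\bar f$ over the nonconstant $1$-Lipschitz functions $f\ge0$. We have
$S\le2\diam E<\infty$. We will bound $S$ in terms of itself. The constants $A$ in Steps 1--3 do not depend
on $\kappa$.

\emph{Step 1. For a Lipschitz function $g:E\to[0,B]$,}
\begin{equation}\label{e:trunc}
\cN(g)\le A\sqrt{SB\|\nabla g\|_2}.
\end{equation}
Splitting a Lipschitz function $f$ into its positive and negative parts gives
$\cN(f)^2\le2S\Lip(f)\|f\|_1$. We may assume that $G=\|\nabla g\|_2>0$. Let $g_j$, $j\ge0$, be given by (F3)
with $\Lambda=2^jG$. Then $g_j\to g$ in $L^1$, $\cN(g_0)^2\le2SBG$, and
\[
\Lip(g_{j+1}-g_j)\le3\cdot2^jG,\qquad\|g_{j+1}-g_j\|_1\le AB\,4^{-j}.
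\]
Thus $\cN(g_{j+1}-g_j)\le A2^{-j/2}\sqrt{SBG}$, and \eqref{e:trunc} follows by summation.

\emph{Step 2. For $\theta\in\cC^2(E)$,}
\begin{equation}\label{e:parts}
\cN(\cL_C\theta)\le t^{-1}\cN(\theta)+t^{-1/2}\|\nabla\theta\|_2 .
\end{equation}
Let $k\in\cK$. By (F4), $tk'\in\cK$. Hence $k$ vanishes at infinity, $\sup|k|\le1/t$ and
$\|k\|_{L^2}^2\le1/t$. The derivative of $\tau\mapsto P_\tau\theta$ equals $P_\tau\cL_C\theta$ for $\tau>0$,
and it equals $P_\tau(\cL_C-2\cL_0)\theta$ for $\tau<0$. Integration by parts gives
\[
\Pi_k\cL_C\theta=-t^{-1}\Pi_{tk'}(\theta-\bar\theta)+2\int_0^\infty k(-\tau)P_{-\tau}\cL_0\theta\,d\tau .
\]
The first term has $L^1$ norm at most $t^{-1}\cN(\theta)$. The inner product of the second term with a
smooth function $g$ is
\[
-\int_0^\infty k(-\tau)\,\langle\nabla P_\tau g,\nabla\theta\rangle\,d\tau .
\]
Since $\frac{d}{d\tau}\|P_\tau g\|_2^2=-\|\nabla P_\tau g\|_2^2$ for $\tau>0$, we have
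$\int_0^\infty\|\nabla P_\tau g\|_2^2\,d\tau\le\|g\|_2^2$. By the Cauchy--Schwarz inequality, the second term
has $L^2$ norm, and hence $L^1$ norm, at most $t^{-1/2}\|\nabla\theta\|_2$.

\emph{Step 3. For a suitable $\kappa$ we have $S\le A\eps$.}
Let $f\ge0$ be nonconstant and $1$-Lipschitz. Subtracting $\min f$ can only increase $\cN(f)^2/\bar f$, so we
may assume that $\bar f\le\diam E$. If $\bar f\le\eps$, then $\cN(f)^2/\bar f\le4\eps$. Suppose that
$\bar f>\eps$, and take $\theta$ and $b\le2\bar f$ from Lemma \ref{L:corrector}. Put $B=Mb/R$. The third bound in
\eqref{e:corr} and the inequality $x_+\le e^x$ give $\|(\theta-B)_+\|_1\le b/R$. We apply \eqref{e:trunc} to
$\min\{\theta,B\}$, whose gradient has $L^2$ norm at most $\sqrt2\,m/R$, and find
\[
\cN(\theta)\le\frac{A\sqrt{SbMm}}{R}+\frac{2b}{R}.
\]
Combining this with \eqref{e:corr}, \eqref{e:parts} and \eqref{e:time}, we get
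\[
\cN(f)\le2\eps+\cN(\cL_C\theta)
\le2\eps+\frac{A\sqrt{Sb}}{\kappa}+\frac{2b}{Rt}+\frac{\sqrt2\,\eps}{\sqrt{Rt}}
\le A\eps+\frac A\kappa\sqrt{S\bar f}.
\]
Dividing by $\sqrt{\bar f}\ge\sqrt\eps$ and taking the supremum over both cases, we obtain
$\sqrt S\le A\sqrt\eps+(A/\kappa)\sqrt S$. We fix $\kappa\ge2A$. Since $S$ is finite, $S\le A\eps$.

The lemma now follows from \eqref{e:trunc} with $B=1$.
\end{proof}

\begin{lemma}\label{L:large}
For $\phi\in\cS$ and $0<w_0\le\frac14$,
\[
q_\phi(3/4)-q_\phi(w_0)\le Aw_0^{-2}\sqrt{Mm}.
\]
\end{lemma}

\begin{proof}
Call the left side $h$, assume that $h>0$, and let $F=\min\{1,h^{-1}(q_\phi(3/4)-\phi)_+\}$. This function
equals $1$ on a set of measure at least $w_0$, and it equals $0$ on a set of measure at least $\frac14$.
Hence $\|F-\bar F\|_1\ge w_0$. By \eqref{e:energy}, $\|\nabla F\|_2\le\sqrt{2R}/h$, so Lemma \ref{L:band} gives
$\cN(F)\le A\sqrt{m/h}$.

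On the other hand, $F$ changes slowly along the process. For every real $\tau$, stationarity gives
\begin{align*}
\|P_\tau F-F\|_1&\le\EE_\pi\big|F(X_{|\tau|})-F(X_0)\big|=2\,\EE_\pi\big(F(X_0)-F(X_{|\tau|})\big)_+\\
&\le\frac2h\,\EE_\pi\big(\phi(X_{|\tau|})-\phi(X_0)\big)_+\le\frac2h\,(R|\tau|+1).
\end{align*}
The last step uses \eqref{e:slow} and $y_+\le R|\tau|+e^{y-R|\tau|}$. Let $k_0$ be the probability density
proportional to $(\sin(\tau/4)/\tau)^4$. It has a finite first moment, and $k(\tau)=t^{-1}k_0(\tau/t)$ belongs to
$\cK$. Therefore $\|\Pi_kF-F\|_1\le ARt/h$, and
\[
w_0\le\|F-\Pi_kF\|_1+\|\Pi_k(F-\bar F)\|_1\le\frac{A\sqrt{Mm}}{h}+A\sqrt{\frac mh}.
\]
One of the last two terms is at least $w_0/2$. Since $m\le\sqrt{Mm}$, either case gives the result.
\end{proof}

\subsection{Completion of the proof of Proposition \ref{P:harnack}}

Lemmas \ref{L:dual}, \ref{L:small} and \ref{L:large}, with $2\le m\le M$, give
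\[
M\le AMw_0^{1/(4d)}+Aw_0^{-2}\sqrt{Mm}\qquad\text{for all }0<w_0\le\tfrac14 .
\]
Fix $w_0$ so that $Aw_0^{1/(4d)}\le\frac12$. Since $M$ is finite, it follows that $M\le A\sqrt{Mm}$, and hence
\begin{equation}\label{e:M}
M\le Am=A\eps\sqrt R .
\end{equation}
This proves the proposition.\qed

\section{Upper bounds on the rate for observables}\label{S:upper}

\subsection{Proof of Theorem \ref{T:upper}}

The Harnack inequality will force a typical path to visit of the order of $\eps^{-d}$ balls of radius $\eps$
within a time of order $\eps/\sqrt R$. This is possible only if the drift is fast enough.

If $\cR_1(C,\eps)<\eps^{-2d-2}$, then \eqref{e:main} holds. Otherwise, let $R$ be any finite number with
$\eps^{-2d-2}\le R\le\cR_1(C,\eps)$. It suffices to show that
\begin{equation}\label{e:goal}
\sqrt R\le A(1+\|C\|_1)\,\eps^d .
\end{equation}
Hypothesis \eqref{e:hyp} holds, and now $m\ge\eps^{-d}$.

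Let $Z_0$ be a maximal $\eps$-separated set, so that $\#Z_0\le A\eps^{-d}\le Am$. Define $T$ by
$RT=M+\#Z_0+2$. By \eqref{e:M},
\begin{equation}\label{e:T}
T\le\frac{A\eps}{\sqrt R}\le A\eps^3 .
\end{equation}
For a nonempty set $Z\subset Z_0$, let
\[
f_Z=(8\eps-\dist(\cdot,Z))_+,\qquad\Gamma_Z=\{\dist(X_\tau,Z)\le4\eps\text{ for all }0\le\tau\le T\}.
\]
By (F2) there is $c_2>0$ such that $\pi(f_Z)\le\eps$ whenever $\#Z\le c_2\eps^{-d}$. For such $Z$ we have
$b\le2\eps$ in \eqref{e:FK}, while $f_Z(X_\tau)\ge4\eps$ on $\Gamma_Z$. Thus $\PP_\pi(\Gamma_Z)\le e^{M-RT}$.
There are at most $2^{\#Z_0}$ sets $Z$, so
\begin{equation}\label{e:union}
\PP_\pi\left(\Gamma_Z\text{ occurs for some }Z\text{ with }\#Z\le c_2\eps^{-d}\right)\le e^{-2}<\tfrac14 .
\end{equation}

We now cover the path directly. Fix a smooth embedding $\Phi$ of $E$ into a Euclidean space, scaled so that
$\dist(x,y)\le|\Phi(x)-\Phi(y)|$. Write
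\[
\Phi(X_\tau)=\Phi(X_0)+\int_0^\tau\cL_C\Phi(X_\sigma)\,d\sigma+Y_\tau,\qquad
L=\int_0^T|\cL_C\Phi(X_\sigma)|\,d\sigma .
\]
Here $Y$ is a martingale, and $\EE_\pi\sup_{\tau\le T}|Y_\tau|^2\le AT\le A\eps^3$ by Doob's inequality.
By stationarity, $\EE_\pi L\le A(1+\|C\|_1)T$. If $\eps_0$ is small enough, Markov's inequality shows that
with probability at least $\frac12$ both
\[
\sup_{\tau\le T}|Y_\tau|\le\eps\qquad\text{and}\qquad L\le A(1+\|C\|_1)T
\]
hold. On this event, cut $[0,T]$ into at most $1+L/\eps$ intervals, each contributing at most $\eps$ to $L$.
During each interval the path stays within $3\eps$ of its position at the start of the interval, and hence
within $4\eps$ of one point of $Z_0$. So $\Gamma_Z$ occurs for some $Z$ with $\#Z\le1+L/\eps$. Comparing with
\eqref{e:union} and using \eqref{e:T}, we conclude that
\[
c_2\eps^{-d}\le1+\frac{A(1+\|C\|_1)T}{\eps}\le1+\frac{A(1+\|C\|_1)}{\sqrt R}.
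\]
If $c_2\eps_0^{-d}\ge2$, this gives \eqref{e:goal}, and \eqref{e:main} follows.

For \eqref{e:main2}, put $\eps_*=\eps_0\delta^{-1/(2d+1)}$. If $\eps_*\le\eps\le\eps_0$, then
$\eps^{-2d-2}\le A\delta^2\eps^{2d}$, so $\cR_1(C,\eps)\le A\delta^2\eps^{2d}$. If $\eps<\eps_*$, replace a
measure $\mu$ by $\pi+(\eps/\eps_*)(\mu-\pi)$. Convexity gives
\[
\cR_1(C,\eps)\le\frac{\eps}{\eps_*}\,\cR_1(C,\eps_*)\le A\eps\,\delta^2\eps_*^{2d-1}
\le A\,\delta^{1+\frac2{2d+1}}\,\eps .
\]
This completes the proof.\qed

\subsection{Proof of the upper bound in Theorem \ref{T:smooth}}

Let $f$ be $1$-Lipschitz with $\bar f=0$, and let $0<r\le1$. Mollification in charts gives a smooth function
$g$ with $\|f-g\|_\infty\le r/4$ and $\|g\|_{\cC^s}\le Ar^{1-s}$, where
$\|g\|_{\cC^s}=\max_{0\le j\le s}\|\nabla^jg\|_\infty$. Normalizing $g$, we see that there is $c_3>0$ with the
following property:
\begin{equation}\label{e:moll}
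\mathsf W_1(\mu,\pi)\ge r\quad\Longrightarrow\quad\mu(g)-\bar g\ge c_3r^s
\ \text{ for some }g\text{ with }\|g\|_{\cC^s}\le1 .
\end{equation}
Taking $r=(\eps/c_3)^{1/s}$ in \eqref{e:main}, we get, for small $\eps$ and $\delta\ge\eps^{-(2d+1)/s}$,
\[
\cR_s(C,\eps)\le\cR_1(C,r)\le A\left(\delta^2\eps^{2d/s}+\eps^{-(2d+2)/s}\right)\le A\delta^2\eps^{2d/s}.
\]
Next, fix a smooth nonconstant $f\in\cB_s$ with $\bar f=0$, and let $h=1+\eps f/\|f\|_2^2$. For small $\eps$ we
have $h\ge\frac12$, and $\int fh\,d\pi=\eps$. By \eqref{e:test} with $a=1$,
\[
\cR_s(C,\eps)\le A\eps^2(1+\|C\|_2^2)\le A\delta^2\eps^2 .
\]
The smaller of the two bounds is the one claimed.\qed

\subsection{Proof of Theorem \ref{T:fixed}}

(a) Choose $\delta$ so that $\delta\|C_0\|_1=\eps^{-2d-1}$. By \eqref{e:main}, applied with $2\eps$, there are a
measure $\mu'$ and a $1$-Lipschitz function $f$ with
\[
\mu'(f)\ge\bar f+2\eps,\qquad I_{\delta C_0}(\mu')\le A\delta^2\|C_0\|_1^2\,\eps^{2d}.
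\]
Thus $\ell=\bar f+\eps$ lies strictly between $\min f$ and $\max f$. For such a level and a H\"older
observable, the infimum of $I_{\delta C_0}$ over $\{\mu:\mu(f)=\ell\}$ is attained at a measure $\mu$ with a
positive $\cC^{2+\alpha}$ density \cite[Proposition 4.1]{RS}. Then $\mathsf W_1(\mu,\pi)\ge\eps$. By \eqref{e:RS} and
convexity, $\delta^2K(\mu)\le I_{\delta C_0}(\mu)\le I_{\delta C_0}(\mu')$.

(b) Let $\mu_n$ be given by (a) with $\eps=r_n$, where $r_n\to0$, and fix $\sigma>s$. By \eqref{e:moll}, the
functionals $r_n^{-\sigma}(\mu_n-\pi)$ have unbounded norms on $\cC^s(E)$. By the Banach--Steinhaus theorem,
there is a residual set of $f$ for which $|\mu_n(f)-\bar f|\ge r_n^\sigma$ for infinitely many $n$. For these
$n$, \eqref{e:RS} gives
\[
\limsup_{\delta\to\infty}\delta^{-2}J_{f,\delta C_0}(r_n^\sigma)\le K(\mu_n)
\le A\|C_0\|_1^2\,(r_n^\sigma)^{2d/\sigma}.
\]
This proves the claim for $a<2d/\sigma$. It remains to intersect the residual sets along a sequence
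$\sigma\downarrow s$.\qed

\section{Optimal drifts on the torus}\label{S:torus}

We prove Theorem \ref{T:torus}. The lower bound in Theorem \ref{T:smooth} then follows by taking
$C=\delta C_0/\|C_0\|_\infty$. We use Bohr's inequality \cite{Bohr}: if $y(\tau)=\sum_ja_je^{i\lambda_j\tau}$ is a
finite sum with real frequencies satisfying $|\lambda_j|\ge\Lambda>0$, then
\begin{equation}\label{e:bohr}
\sup|y|\le\frac{2}{\Lambda}\sup|y'| .
\end{equation}

\medskip
\noindent\emph{Proof of Theorem \ref{T:torus}.}
The field $C_0e^{-2U}=\omega$ is constant, so $C_0$ is admissible. Since $\cB_s\subset\cB_d$ for $s\ge d$, we may
assume that $s\le d$. Let $\mu$ be a probability measure with $I:=I_{\delta C_0}(\mu)<\infty$, and let $g$ be
smooth. Use \eqref{e:DV} once for $\delta C_0$ with $\phi=-g$, and once for $-\delta C_0$ with $\phi=g$. By
\eqref{e:sym}, the average of the two inequalities is
\[
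\delta\int C_0\cdot\nabla g\,d\mu-\frac12\int|\nabla g|^2d\mu\le I .
\]
Let $\varrho$ be the Lebesgue density of $\pi$, and let $\nu=\varrho^{-1}\mu$. This measure has total mass at most
$A$, and $C_0$ is a constant multiple of $\omega/\varrho$. Optimizing over multiples of $g$ gives
\begin{equation}\label{e:almost}
\left|\int\omega\cdot\nabla g\,d\nu\right|\le\eta\,\|\nabla g\|_{L^2(\nu)}
\end{equation}
for all smooth $g$ and every $\eta>A\sqrt I/\delta$. For $f\in\cB_s$, put $F=(f-\bar f)\varrho$. Then
$\int F\,dx=0$, $\|F\|_{W^{s,\infty}}\le A$ and $\nu(F)=\mu(f)-\bar f$. It therefore suffices to deduce from
\eqref{e:almost} that
\begin{equation}\label{e:holder}
|\nu(F)|\le A\eta^{s/d}.
\end{equation}
This is clear if $\eta\ge1$. Otherwise choose $N=2^n$, $n\ge0$, with $\frac12\eta^{-1/d}<N\le\eta^{-1/d}$.

Let $\chi$ be a smooth even cutoff, supported in the unit ball and equal to one near the origin. Let $S_jF$ have
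Fourier coefficients $\chi(2^{-j}k)\hat F(k)$, so that $\|F-S_jF\|_\infty\le A2^{-js}$. Put $F_0=S_0F$ and
$F_j=S_jF-S_{j-1}F$ for $j\ge1$. Each $F_j$ is a real trigonometric polynomial with frequencies
$0<|k|\le2^j$, and $\|F_j\|_\infty\le A2^{-js}$. Let $\theta_j$ be the trigonometric polynomial of mean zero with
$\omega\cdot\nabla\theta_j=F_j$. We apply \eqref{e:bohr} to $\tau\mapsto\theta_j(x+\tau\omega)$ and use \eqref{e:bad}.
Together with Bernstein's inequality for trigonometric polynomials, this gives
\begin{equation}\label{e:thetaj}
\|\nabla^i\theta_j\|_\infty\le A\,2^{j(d-1-s+i)},\qquad i=0,1,2 .
\end{equation}
The function $\theta=\sum_{j\le n}\theta_j$ solves $\omega\cdot\nabla\theta=S_nF$. Hence, by \eqref{e:almost},
\begin{equation}\label{e:split}
|\nu(F)|\le AN^{-s}+\eta\,\|\nabla\theta\|_{L^2(\nu)} .
\end{equation}
If $s<d$, then \eqref{e:thetaj} gives $\|\nabla\theta\|_\infty\le AN^{d-s}$, and \eqref{e:holder} follows.

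If $s=d$, summing the uniform bounds would lose a factor $\log N$, so we use \eqref{e:almost} a second time.
By \eqref{e:bad}, Parseval's identity and \eqref{e:thetaj},
\[
\|\nabla\theta\|_{L^2(dx)}\le A\|F\|_{H^d}\le A,\qquad\|\nabla^2\theta\|_\infty\le AN .
\]
Consider
\[
y(\tau)=\int|\nabla\theta(x+\tau\omega)|^2\,d\nu(x).
\]
This is a finite exponential sum. Its constant term is $\nu(\TT^d)\|\nabla\theta\|_{L^2(dx)}^2\le A$, and by
\eqref{e:bad} all its other frequencies have modulus at least $cN^{1-d}$. Applying \eqref{e:almost} to
$g=|\nabla\theta(\cdot+\tau\omega)|^2$ gives $|y'(\tau)|\le A\eta N\sqrt{y(\tau)}$. By \eqref{e:bohr},
\[
\sup y\le A+A\eta N^d\sqrt{\sup y}\le A+A\sqrt{\sup y}.
\]
Thus $\|\nabla\theta\|_{L^2(\nu)}^2=y(0)\le A$, and \eqref{e:split} gives \eqref{e:holder} in this case too.\qed

\section{Conclusions}

The gain in \eqref{e:RS} is quadratic in the strength of the drift, but its coefficient is limited by the
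dimension. On a compact manifold, for Lipschitz observables and a small accuracy $\eps$, no drift of unit mean
speed makes the worst-case coefficient larger than a constant times $\eps^{2d}$. On the flat torus a
time-changed linear flow with a badly approximable direction attains this order, and for strong drifts it also
attains the best order in every class $\cB_s$. Two questions remain open here: the optimal rate below the
threshold $\delta=\eps^{-(2d+1)}$, and which manifolds other than tori admit drifts that attain the bound.

\end{document}
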